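# FINITE TERMINATION OF DYKSTRA'S ALGORITHM ON POLYHEDRA

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A polyhedron $K$ in a Hilbert space $X$ is the intersection of many different finite lists of closed half-spaces. We ask whether the list can be chosen so that Dykstra's algorithm reaches the nearest point $P_K(x)$ in finitely many steps for every $x\in X$. If $K$ has nonempty interior, this is possible exactly when no dihedral angle of $K$ is obtuse, and then one cycle suffices. The obstruction disappears if auxiliary coordinates, initialized at zero, are allowed. For every nonempty polyhedron $K$ there is a list of half-spaces in some $X\oplus\mathbb R^m$, with intersection $K\times\{0\}$, on which the algorithm carries each $(x,0)$ exactly to $(P_K(x),0)$ in a number of cycles independent of $x$. Consequences are drawn for isotone regression, convex regression and quadratic programming.

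*AMS subject classification:* Primary 41A65; Secondary 52B11, 90C20

*Key Words:* Dykstra's algorithm, Hildreth's algorithm, finite termination, redundant constraints, non-obtuse polyhedra, isotone regression.

## 1 Introduction

Dykstra's algorithm [9], [5] finds the best approximation from an intersection of closed convex sets by visiting the sets cyclically. For half-spaces its convergence is geometric, as was shown by Iusem and De Pierro [11] and by Deutsch and Hundal [8]. Rates for more general sets are given by Wang and Pong [18]. For two half-spaces, Deutsch and Hundal proved an alternative [8; Theorem 4.1]: the algorithm is finite, or its error decays at a rate equal to the cosine of the angle between the boundaries.

In these results the half-spaces are given. The best approximation, however, depends only on their intersection $K$. One is free to add redundant inequalities, and each of them changes the iteration. It is therefore natural to ask *which polyhedra can be described in such a way that the finite alternative always occurs*.

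The closest work known to us is that of Bauschke, Burachik, Herman, and Kaya [2]. For two given sets, they found sufficient conditions for finite convergence and showed that the algorithm can stall for arbitrarily long. Perkins [16], Pang [15], and Vestini and Kempf [17] speed up the polyhedral algorithm by inserting steps of other kinds. Here the algorithm is left unchanged, and the half-spaces and their order must be chosen before the starting point is known.

Section 2 contains the definitions. In section 3 we answer the question for polyhedra with nonempty interior: a suitable description exists if and only if there is no obtuse dihedral angle (Theorem 3.4). In section 4 we show that *every* nonempty polyhedron has a suitable description in a larger space, provided the added coordinates start at zero (Theorem 4.1). The number of cycles is then bounded uniformly over $X$, so that arbitrarily long stalling is removed as well. This second result is an existence theorem in exact arithmetic, and its construction is far too large for practical use. Section 5 gives applications.

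We close by naming the borrowed ideas. Non-obtuse polyhedra go back to Coxeter [7]. The fact that a violated constraint of such a polyhedron may safely be made an equality underlies the adaptive methods of [1], [6], and [12]. Section 3 turns that fact into a fixed list of projections. Section 4 uses the realization of contractions by products of projections (cf. [13]), storage functions from systems theory [19], and the polynomials from Fejér's example of a divergent Fourier series [20].

## 2 General Definitions and Lemmas

Let $X$ be a real Hilbert space. A *polyhedron* is a nonempty set $K\ne X$ which is a finite intersection of closed half-spaces. A **description** of $K$ is an ordered list $\mathcal G_1,\dots,\mathcal G_s$ of closed half-spaces, repetitions allowed, with intersection $K$. Dykstra's algorithm for this description is
$$x_0=x,\qquad x_n=P_{\mathcal G_{[n]}}(x_{n-1}+e_{n-s}),\qquad e_n=x_{n-1}+e_{n-s}-x_n,$$
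where $e_n=0$ for $n\le0$, and $[n]\in\{1,\dots,s\}$ is congruent to $n$ modulo $s$.

The algorithm **terminates within $T$ cycles** if $x_n=P_K(x)$ for all $n\ge Ts$. The description is **terminating** if this holds for every $x\in X$, with $T$ allowed to depend on $x$. A **lifted description** of $K$ is a description of $K\times\{0\}$ in an orthogonal sum $X\oplus\mathbb R^m$. It will only be run from points $(x,0)$.

The correction stored for a half-space is a nonnegative multiple of its outer unit normal, and we call the coefficient its *multiplier*. A step which changes neither the iterate nor the multiplier is *idle*. Positive parts and inequalities of vectors are taken coordinatewise.

**Lemma 2.1.** *A step at $\mathcal G=\{z\mid\langle z,f\rangle\le c\}$, $\|f\|=1$, replaces the iterate $z$ and the multiplier $k$ by*
$$k'=(k+\langle z,f\rangle-c)_+,\qquad z'=z-(k'-k)f.\tag{2.1.1}$$
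*Moreover:*

(1) *$z'$ lies on the segment from $z$ to $P_{\operatorname{bd}\mathcal G}(z)$;*

(2) *the step is idle if $z\in\operatorname{bd}\mathcal G$, or if $z\in\mathcal G$ and $k=0$;*

(3) *consecutive steps at $\mathcal G$ and at the opposite closed half-space carry $z$ to $P_{\operatorname{bd}\mathcal G}(z)$, whatever the multipliers.*

*Proof.* Projecting $z+kf$ onto $\mathcal G$ gives (2.1.1), and (1) and (2) follow. (Statement (1) is [8; Theorem 2.4].) In (3), the first step ends in $\mathcal G$. The second ends in the opposite half-space and, by (1), stays in $\mathcal G$. Both move parallel to $f$. ∎

Call a member of a description *active at* $z\in K$ if its boundary contains $z$.

**Lemma 2.2.** *Let $z\in K$, and suppose the open ball of radius $\delta$ about $z$ lies in every member not active at $z$. If $\|x-z\|<\delta$, then all steps at those members are idle.*

*Proof.* By Lemma 2.1(1), a step at an active member does not increase the distance to $z$. Now use Lemma 2.1(2) and induction. ∎

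From here to the end of section 3, **$K$ has nonempty interior**. Let $\mathcal H_1,\dots,\mathcal H_r$ be its facet half-spaces:
$$\mathcal H_i=\{\varphi_i\le0\},\qquad H_i=\{\varphi_i=0\},\qquad \varphi_i(z)=\langle z,f_i\rangle-c_i,\qquad\|f_i\|=1.$$
Since $K$ is a cylinder over a finite-dimensional polyhedron, the usual facts about faces apply. Every description contains all the $\mathcal H_i$. A **ridge**, or face of codimension two, lies in exactly two facets $i,j$. The normal cone at its relative interior points is generated by $f_i$ and $f_j$. The dihedral angle at the ridge is obtuse when $\langle f_i,f_j\rangle>0$. We call $K$ **non-obtuse** if it has no obtuse ridge.

The next fact is classical (cf. [7]).

**Lemma 2.3.** *If $K$ is non-obtuse, then $P_{H_i}(K)\subset K$ for all $i$, and $\langle f_i,f_j\rangle\le0$ for all $i\ne j$.*

*Proof.* Within $H_i$, the $i$th facet is defined by the inequalities of the facets which meet it in a ridge. For $z\in K$ we have $P_{H_i}(z)=z+tf_i$ with $t\ge0$, and this point satisfies those inequalities. Hence it lies in $K$. If $z$ is relatively interior to the $j$th facet, $j\neq i$, then $t>0$ and $0\ge\varphi_j(z+tf_i)=t\langle f_i,f_j\rangle$. ∎

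## 3 Descriptions in the Original Space

We begin with the obstructions. At an obtuse ridge, no amount of redundancy improves on the constant for two half-spaces.

**Lemma 3.1.** *Fix a description of $K$ and a ridge with normals $f_1,f_2$, where $\gamma:=|\langle f_1,f_2\rangle|>0$. Suppose that either*

(a) *the ridge is obtuse, or*

(b) *every member whose boundary contains the ridge equals $\mathcal H_1$ or $\mathcal H_2$.*

*Then for all $x$ in some nonempty open set there is $\rho=\rho(x)>0$ such that*
$$\|x_n-P_K(x)\|\ge\rho\gamma^n\qquad(n\ge0).$$

*Proof.* Let $N$ be the cone generated by $f_1,f_2$, and let $E$ be the plane they span. The same members are active at all relative interior points $z$ of the ridge, and their normals lie in $N$. Take $x=z+u$, where $u$ is relatively interior to $N$, is parallel to none of these normals, and is small enough for Lemma 2.2. Such points fill a nonempty open set. We have $P_K(x)=z$ and $x_n-z\in E$ for all $n$.

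The active boundaries, translated by $-z$, meet $E$ in lines through $0$. There is a closed convex sector $\Sigma\subset E$ of angle $\arccos\gamma<\pi/2$ which contains a direction of each line. In case (a) it is $N$ rotated through a right angle. In case (b) it is an acute sector between the two lines.

Since $x\notin K$, there is a first step which is not idle. It projects $u$ orthogonally onto one of the lines, and gives a nonzero vector in $\pm\Sigma$, say in $\Sigma$. If $v\in\Sigma$ and $P$ is the projection onto any of the lines, then $Pv\in\Sigma$ and $\|Pv\|\ge\gamma\|v\|$. Each point between $v$ and $Pv$ lies in $\Sigma$ and has norm at least $\|Pv\|$. The result follows from Lemma 2.1(1). ∎

**Lemma 3.2.** *If $K$ has an obtuse ridge, then no lifted description terminates within one cycle from every $(x,0)$.*

*Proof.* Keep $z$ and $N$ as above. Members active at $(z,0)$ have normals $(f,a)$ with $f\in N$. Some of them have $f\ne0$, since $z+tf_1\notin K$ for $t>0$. Take the first such member. By symmetry we may assume that its $f$ has a positive coefficient of $f_2$.

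Start from $(z+tf_1,0)$ with $t>0$ small. All steps before this member are idle, and the step at it is not, because $\langle f_1,f\rangle>0$. During the first cycle each step subtracts a nonnegative multiple of a normal. Hence after that cycle the $X$-component, less $z$, has a negative coefficient of $f_2$. But $P_K(z+tf_1)=z$. ∎

We turn to the construction, and assume that $K$ is non-obtuse. Call $i$ and $j$ *adjacent* if $\langle f_i,f_j\rangle<0$. This defines a graph on $\{1,\dots,r\}$. An index is adjacent to a nonempty set $C$ if it is adjacent to an element of $C$. By convention, every index is adjacent to $\emptyset$. Call $C$ *free* if $\{f_i\mid i\in C\}$ is linearly independent, and put $H_C=\bigcap_{i\in C}H_i$, with $H_\emptyset=X$. Let
$$t(K):=\text{the number of nonempty connected free sets}.$$

For $C$ free and $v\notin C$, choose $a_i$ so that $f_v+\sum_{i\in C}a_if_i$ is orthogonal to each $f_i$, $i\in C$. A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse, so Lemma 2.3 gives $a_i\ge0$. If $C\cup\{v\}$ is free, define the half-space
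$$\mathcal H_{v|C}:=\Big\{\varphi_v+\sum_{i\in C}a_i\varphi_i\le0\Big\}.$$

For $C$ free and $W$ disjoint from $C$, define a list $\mathcal L(C,W)$ recursively. It is empty if no element of $W$ is adjacent to $C$. Otherwise, let $v$ be the largest such element and set
$$\mathcal L(C,W):=\big(\mathcal L(C,W\setminus\{v\}),\ \ \mathcal H_{v|C},\ \ \mathcal L(C\cup\{v\},W\setminus\{v\})\big),$$
omitting the last two parts if $C\cup\{v\}$ is not free. Every member of this list contains $\bigcap_{i\in C\cup W}\mathcal H_i$.

**Lemma 3.3.** *Let $z\in H_C$ satisfy $\varphi_i(z)\le0$ for each $i\in W$ not adjacent to $C$. Then successive projection onto the members of $\mathcal L(C,W)$ carries $z$ into $H_C\cap\bigcap_{i\in W}\mathcal H_i$. Moreover, a point which is actually moved by a member $\mathcal H_{u|C'}$ lies in $H_{C'}$.*

*Proof.* We use induction on $|W|$. If no element of $W$ is adjacent to $C$, there is nothing to prove. Otherwise the first part of the list produces $z_1\in H_C$ with $\varphi_i(z_1)\le0$ for $i\in W\setminus\{v\}$.

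*Case 1:* $\varphi_v(z_1)\le0$. Then $z_1$ lies in all remaining members, and we are done.

*Case 2:* $\varphi_v(z_1)>0$. If $C\cup\{v\}$ were not free, then $\varphi_v+\sum a_i\varphi_i$ would be constant, positive at $z_1$, and nonpositive on $K$. So $C\cup\{v\}$ is free. Projection onto $\mathcal H_{v|C}$ gives a point of $H_{C\cup\{v\}}$. It does not change $\varphi_i$ when $i\in W\setminus\{v\}$ is not adjacent to $C\cup\{v\}$. The induction hypothesis now applies to the third part of the list. ∎

**Theorem 3.4.** *For a polyhedron $K$ with nonempty interior, the following statements are equivalent.*

(1) *$K$ has a terminating description.*

(2) *$K$ has a description which terminates within one cycle from every $x$.*

(3) *$K$ has a lifted description which terminates within one cycle from every $(x,0)$.*

(4) *$K$ is non-obtuse.*

*When they hold, $\mathcal L(\emptyset,\{1,\dots,r\})$ is a description as in (2), and it has $t(K)$ members.*

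*Proof.* Clearly (2) implies (1) and (3). Each of these implies (4), by Lemmas 3.1 and 3.2.

Assume (4). Let $C$ be free and either empty or connected. By induction on $|W|$, the sets $C'\cup\{u\}$ belonging to the members $\mathcal H_{u|C'}$ of $\mathcal L(C,W)$ run once through the connected free sets $S$ with $C\subsetneq S\subset C\cup W$. Indeed, the three parts of the list correspond to $v\notin S$, to $S=C\cup\{v\}$, and to $S\supsetneq C\cup\{v\}$. Thus the stated list has $t(K)$ members. They all contain $K$, and they include each $\mathcal H_i$.

The first cycle consists of ordinary projections, so by Lemma 3.3 it ends at a point $z\in K$. A step at $\mathcal H_{u|C'}$ which is not idle makes $\varphi_i=0$ for $i\in C'\cup\{u\}$, and by Lemma 2.3 it decreases no other $\varphi_j$. Hence during this cycle a value $\varphi_i$ which is once nonnegative remains so. It follows that $z$ is on the boundary of every member with a positive multiplier. By Lemma 2.1(2) all later steps are idle. Finally, $x-z$ is in the normal cone of $K$ at $z$, so $z=P_K(x)$. ∎

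**Corollary 3.5.** *The irredundant description $\mathcal H_1,\dots,\mathcal H_r$ is terminating if and only if any two of the $f_i$ are orthogonal or opposite. If $K$ is non-obtuse and no connected free set has more than two elements, then every terminating description has at least $t(K)$ members.*

*Proof.* By Theorem 3.4 we may assume that $K$ is non-obtuse. If $\{i,j\}$ is free, then Lemma 2.3 and alternating projections give $P_{H_i\cap H_j}(K)\subset K$. This image has interior relative to $H_i\cap H_j$, so the two facets meet in a ridge. If $i,j$ are also adjacent, Lemma 3.1(b) shows that a terminating description needs a member whose boundary meets $K$ in exactly this ridge. So there must be a different member for each connected free set with one or two elements. Both assertions now follow from Theorem 3.4. ∎

## 4 Descriptions with Auxiliary Coordinates

By Theorem 3.4, neither extra cycles alone nor extra coordinates alone overcome an obtuse angle. Together they always do.

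**Theorem 4.1.** *Every polyhedron $K$, with or without interior, has a lifted description for which there is an integer $T^*$ such that Dykstra's algorithm terminates within $T^*$ cycles from $(x,0)$ for all $x\in X$. If $K$ is given by $r$ inequalities, only $r$ members of this description involve the $X$-variable.*

Those $r$ members will perform a projected gradient iteration on their multipliers. The other members will observe this iteration, calculate its future error, and cancel it. The difficulty is that calculating by projections attenuates the result. Lemma 4.5 overcomes this by using the corrections which Dykstra's algorithm stores.

In this section $n$ counts *cycles*. A *register* is a block of auxiliary coordinates. A *stream* is a finitely supported sequence of vectors, written $\xi=\sum_{n\ge1}\xi(n)\zeta^n$. A stream with a single term is a *pulse*.

A *device* is a consecutive part of the list whose half-spaces involve only auxiliary coordinates and have $0$ on their boundaries. It has input $\xi$ and output $\xi'$ if, in cycle $n$, it finds $\xi(n)$ in its input register and leaves $\xi'(n)$ in its output register. Its other registers are private to it. Devices are connected by using outputs of earlier ones as inputs of later ones. All registers and multipliers start at zero.

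**Lemma 4.2.** *Let $A$ be a linear map of $\mathbb R^k$ with $\|A\|<1$. There is a list of half-spaces in $\mathbb R^k\oplus\mathbb R^k$, with boundaries through $0$ and intersection $\{0\}$, one pass through which carries $(v,0)$ to $(Av,0)$, whatever the multipliers.*

*Proof.* By Lemma 2.1(3), applied to orthonormal normals, we can project onto any subspace. For an orthogonal matrix $O$, put $E_\theta=\{(v\cos\theta,Ov\sin\theta)\mid v\in\mathbb R^k\}$. Projecting onto $E_{j\pi/(2l)}$ for $j=0,\dots,l$ carries $(v,0)$ to $\omega(0,Ov)$, where $\omega=\cos^l(\pi/(2l))$. Returning in the same way with $I$ in place of $O$ gives $\omega^2(Ov,0)$. These subspaces intersect in $\{0\}$.

A diagonal matrix with entries $\cos^2\theta_j$ is obtained by projecting onto $\{((v_j\cos\theta_j)_j,(v_j\sin\theta_j)_j)\mid v\in\mathbb R^k\}$ and then onto $\mathbb R^k\oplus\{0\}$. Choose $l$ with $\omega^4>\|A\|$, and use the singular value decomposition of $A$. ∎

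**Lemma 4.3.** *Let $\Phi$ be a real matrix polynomial with $\max_{|\zeta|=1}\|\Phi(\zeta)\|<1$. There is a device which turns each stream $\xi$ into $\Phi\xi$. Its registers vanish a bounded number of cycles after the input ends.*

*Proof.* Constant $\Phi$ are covered by Lemma 4.2, so let $d=\deg\Phi\ge1$. Choose $\tau<1$ with $\max_{|\zeta|=1}\|\Phi(\zeta/\tau)\|<\tau$. For a finitely supported past input $(\xi(n))_{n\le0}$, put
$$Q(\xi)=\sum_{n\le0}\tau^{2|n|}\big(\tau^2\|\xi(n)\|^2-\|(\Phi\xi)(n)\|^2\big).$$
By Parseval's identity, $Q(\xi)$ is at least a positive constant times $\sum\tau^{2|n|}\|\xi(n)\|^2$. Let $V(\eta)$ be the infimum of $Q$ over the pasts whose last $d$ terms form the vector $\eta$. Then $V$ is a positive definite quadratic form, being the square of a quotient of an inner product norm.

A new input $u$ and the memory $\eta$ determine linearly the new output $u'$ and the new memory $\eta'$. Appending $u$ to a past replaces $Q$ by $\tau^2Q+\tau^2\|u\|^2-\|u'\|^2$. Hence
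$$V(\eta')+\|u'\|^2\le\tau^2\big(V(\eta)+\|u\|^2\big).$$
Store $\eta$ in coordinates orthonormal for $V$. The map $(u,\ast,\eta)\mapsto(0,u',\eta')$ on the input, output and memory registers then has norm at most $\tau$, and Lemma 4.2 applies. ∎

We call this device a **filter**. Filters can delay, copy and combine streams, at the cost of a constant factor. A **valve** is the half-space on which one given coordinate is nonpositive. That coordinate is both its input and its output. By (2.1.1), its multiplier and output are
$$k(n)=(k(n-1)+\xi(n))_+,\qquad \xi'(n)=\min\{0,\,k(n-1)+\xi(n)\}.\tag{4.3.1}$$
Put $\sigma=0.99^2$ and $\Gamma=3\sigma/2.9$. Note that $\Gamma>1$.

**Lemma 4.4 (Sampling).** *For each $n_0\ge2$ there is a device which turns a scalar stream $\xi$ and a pulse $P\zeta$ into*
$$\sigma\Big(\sum_{n\le n_0}\xi(n)\Big)\zeta^{n_0},$$
*provided every sum of consecutive terms of $\xi$ has modulus at most $P/80$.*

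*Proof.* Split the pulse into two pulses $P\zeta/2$. To $\xi$ and the first of these apply the row filter $\big(0.99,\ (1-2\zeta^{n_0-1}+\zeta^{n_0})/40\big)$, whose squared norm is at most $0.9901$. Feed the result,
$$0.99\,\xi+\tfrac P{80}\big(\zeta-2\zeta^{n_0}+\zeta^{n_0+1}\big),$$
to a valve. By (4.3.1), the valve absorbs everything before cycle $n_0$, empties its multiplier in that cycle, and absorbs everything afterwards. Its output is $\big(0.99\sum_{n\le n_0}\xi(n)-P/80\big)\zeta^{n_0}$. To this and the second pulse apply the filter $0.99\,(1,\ \zeta^{n_0-1}/40)$. ∎

**Lemma 4.5 (Amplification).** *For $n_0,J\ge1$ there is a device which turns pulses $v\zeta^{n_0}$, $v\in\mathbb R^r$, and $P\zeta$ into $\Gamma^Jv\zeta^{n_0+J}$, provided $\Gamma^J\|v\|\le P/(320rJ)$.*

*Proof.* On the unit circle, $|1+2\zeta-\zeta^2|=|2+\bar\zeta-\zeta|\le\sqrt8<2.9$. So $(1+2\zeta-\zeta^2)/2.9$ defines a filter. Followed by sampling at cycle $n+1$, it turns a scalar pulse $s\zeta^n$ into $\Gamma s\zeta^{n+1}$. Do this $J$ times in each coordinate, supplying each sampler with a pulse $P\zeta/(2rJ)$. The sums in Lemma 4.4 have modulus at most $2\Gamma^J\|v\|\le P/(160rJ)$, as required. ∎

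By a *piecewise linear* map we mean a continuous, positively homogeneous map with finitely many linear pieces.

**Lemma 4.6.** *For each piecewise linear $h:\mathbb R^k\to\mathbb R^l$ there are $\alpha>0$ and a device which turns every pulse $v\zeta^n$ into $\alpha h(v)\zeta^n$.*

*Proof.* Each coordinate of $h$ is a finite maximum of finite minima of linear functions [14]. Hence $h$ is a composition of linear maps and of maps replacing one coordinate $s$ by $\min\{0,s\}$. On pulses, valves perform the latter. By homogeneity the former may be scaled to have norm less than one. ∎

Now translate $K$ so that $0\in K$, and write $K=\{z\mid Uz\le c\}$ with $U:X\to\mathbb R^r$ and $c\ge0$. Scale the inequalities so that $G:=UU^*$ satisfies $\|G\|\le1/(2\sqrt r)$, and put $B=I-G$. For $x\in X$ let
$$b=Ux-c,\qquad p=\sum_i(b_i)_+,\qquad y=x-P_K(x).$$
Given a stream $w$ in $\mathbb R^r$, define
$$\lambda(0)=0,\qquad\lambda(n)=\big(B\lambda(n-1)+b+w(n)\big)_+,\qquad\Delta(n)=\lambda(n)-\lambda(n-1).\tag{4.6.1}$$

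**Lemma 4.7.** *There is a list, consisting of two filters and $r$ half-spaces, which turns the input $3w$ into the output $\Delta/3$ and leaves the $X$-component equal to $x-U^*\lambda(n)$ after cycle $n$. On $X\times\{0\}$ the $r$ half-spaces reduce to $Uz\le c$.*

*Proof.* Let $S=B^{1/2}$, so that $\|S^{-1}\|\le\sqrt2$. A constant filter of norm at most $2/3$ writes $S^{-1}w(n)$ into each of two registers $a,a'$. Next come the $r$ half-spaces $Uz+Sa\le c$. Their normals have Gram matrix $G+B=I$, so a step at one does not affect the residuals of the others. By (2.1.1), their multipliers obey (4.6.1), and the pair $(z,a)$ decreases by $(U^*\Delta(n),S\Delta(n))$. Finish with the filter $(a,a')\mapsto S^{-1}(a'-a)/3$. ∎

Let $\Lambda$ be the set of minimizers of the dual objective $q(\lambda)=\frac12\langle G\lambda,\lambda\rangle-\langle b,\lambda\rangle$ over $\lambda\ge0$. By the optimality conditions for $P_K(x)$, the set $\Lambda$ is nonempty and is the solution set of the linear program
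$$\operatorname{val}(y):=\min\{\langle c,\lambda\rangle\mid\lambda\ge0,\ U^*\lambda=y\}.$$
The map $\lambda\mapsto(B\lambda+b)_+$ is nonexpansive and fixes each $\lambda^*\in\Lambda$. Thus
$$\|\lambda(n)-\lambda^*\|\le\|\lambda(n-1)-\lambda^*\|+\|w(n)\|.\tag{4.7.1}$$
Write $D_n=d(\lambda(n),\Lambda)$.

We need two known facts about consistent systems of linear inequalities with a fixed matrix. First, the distance from a point to the solution set is at most a constant times the violation, uniformly in the right-hand side (Hoffman [10]). Second, the nearest solution is a piecewise linear function of the point and the right-hand side jointly (see [4]).

**Lemma 4.8.** *There are $H\ge1$ and a piecewise linear map $\Pi:\mathbb R^r\times\mathbb R^r\to\mathbb R^r$, both independent of $x$, such that:*

(1) *$D_0\le Hp$;*

(2) *if $w(n)=-tc$ with $t>0$, then $D_n\le\max\{H^3t,\ D_{n-1}-t/(3H)\}$;*

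(3) *$\Pi(\lambda,b')=P_\Lambda(\lambda)$ whenever $b\le b'\le Uy$.*

*Proof.* The function $\operatorname{val}$ is piecewise linear, hence Lipschitz, on the cone $U^*\mathbb R^r_+$. For $\lambda\ge0$ put $e=\|U^*\lambda-y\|$. Then $\langle c,\lambda\rangle-\operatorname{val}(y)\ge-\text{const}\cdot e$. Hoffman's bound gives
$$d(\lambda,\Lambda)\le\text{const}\cdot\big(e+(\langle c,\lambda\rangle-\operatorname{val}(y))_+\big).$$
So, for $H$ large enough,
$$\langle c,\lambda\rangle-\operatorname{val}(y)\ge d(\lambda,\Lambda)/H-He.\tag{4.8.1}$$
Taking $\lambda=0$ bounds $D_0$ by a multiple of $\|y\|=d(x,K)$, and Hoffman's bound gives $d(x,K)\le\text{const}\cdot p$. Enlarging $H$ proves (1).

In (2), $\lambda(n)$ is a projected gradient step of length one for $q_t=q+t\langle c,\cdot\rangle$, and $\|G\|\le1$. Take $\lambda^*=P_\Lambda(\lambda(n-1))$. The standard inequality for such a step [3; Lemma 2.3] is
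$$2\big(q_t(\lambda(n))-q_t(\lambda^*)\big)\le\|\lambda(n-1)-\lambda^*\|^2-\|\lambda(n)-\lambda^*\|^2.$$
With $e=\|U^*\lambda(n)-y\|$, optimality of $\lambda^*$ gives $q(\lambda(n))-q(\lambda^*)\ge e^2/2$. Hence by (4.8.1),
$$D_{n-1}^2-D_n^2\ge e^2+2t(D_n/H-He)\ge2tD_n/H-H^2t^2.$$
If $D_n\ge H^3t$, it follows that $D_{n-1}^2\ge D_n^2+tD_n/H\ge(D_n+t/(3H))^2$. This proves (2).

Finally, $y$ is the solution of least norm of $Uv\ge b$. It is therefore also that of $Uv\ge b'$ whenever $b\le b'\le Uy$. This solution is a piecewise linear function of $b'$, with values in $U^*\mathbb R^r_+$, on the polyhedral cone of consistent right-hand sides. Extend it to all $b'$ by first projecting onto that cone. The projection of $\lambda$ onto
$$\Lambda=\{\mu\ge0\mid U^*\mu=y,\ \langle c,\mu\rangle\le\operatorname{val}(y)\}$$
is piecewise linear in $(\lambda,y)$. Composing these maps proves (3). ∎

**Proof of Theorem 4.1.** We first prescribe a stream $w$ for which (4.6.1) reaches $\Lambda$ exactly. We then build devices which produce $w$ from $\Delta$. If $p=0$, then $x\in K$ and all steps will be idle, so assume $p>0$.

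The parameters are chosen in the following order, independently of $x$:

- $\kappa\in(0,1)$, depending only on $r$ (Step 2), and $\beta=\kappa/(54(1+\|c\|))$;
- an integer $R\ge2$ with $\beta\log R\ge3H^2$;
- an integer $J\ge1$ (Step 4);
- $\varepsilon=\kappa/(3840\,r^{3/2}J)$;
- an integer $L\ge1$ with $H^3\beta/L\le\varepsilon/2$ and $\beta\|c\|/L\le1/(2\sqrt r)$.

Put $T=RL-L+2$ and $\mathbf 1=(1,\dots,1)$.

*Step 1: The stream $w$.* Define
$$w(n)=\begin{cases}-\dfrac{\beta p}{RL+2-n}\,c&\text{if }2\le n\le T,\\[1ex] \varepsilon p\,\mathbf 1&\text{if }n=T+1,\\ B(P_\Lambda(\nu)-\nu)&\text{if }n=T+J+2,\\ 0&\text{otherwise,}\end{cases}$$
where $\nu=\lambda(T+J+1)$. By (4.6.1),
$$\lambda(n)=P_\Lambda(\nu)\in\Lambda\qquad(n\ge T+J+2).\tag{4.1.1}$$

The first part of $w$ brings $\lambda(n)$ close to $\Lambda$. Indeed, $D_1\le Hp$ and $\sum_{j=L}^{RL}1/j\ge\log R$, so Lemma 4.8(2) gives
$$D_T\le\max\{H^3\beta p/L,\ Hp-\beta p\log R/(3H)\}\le\varepsilon p/2.$$
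Applying (4.7.1) with $\lambda^*=P_\Lambda(\lambda(T))$, we obtain
$$\|\lambda(n)-\lambda(T)\|\le2\sqrt r\,\varepsilon p\quad(T\le n\le T+J+1),\qquad\|w(T+J+2)\|\le2\sqrt r\,\varepsilon p.\tag{4.1.2}$$
Consequently, by Lemma 4.8(1) and (4.7.1), we have for all $n$
$$\|w(n)\|\le\frac p{2\sqrt r},\qquad\|\lambda(n)\|\le2Hp+\sum_j\|w(j)\|\le Mp.\tag{4.1.3}$$
Here $M=2H+1+\beta\|c\|(1+\log R)$ is independent of $J,\varepsilon,L$.

The term $w(T+1)$ reveals as much of $b$ as we need. Put
$$b'=\lambda(T+1)-B\lambda(T)-\varepsilon p\mathbf 1\ \ge\ b.$$
If $b'_i>b_i$, then $\lambda_i(T+1)=0$, and so $b'_i\le(G\lambda(T))_i-\varepsilon p$. Since $\|G\|\le1/(2\sqrt r)$, this gives $b'_i\le(G\lambda)_i$ for every $\lambda$ within $2\sqrt r\varepsilon p$ of $\lambda(T)$.

Taking $\lambda=\lambda^*$, for which $G\lambda^*=Uy$, we find $b\le b'\le Uy$. Taking $\lambda=\lambda(n)$ and using (4.1.2), we see inductively that the coordinates with $b_i'>b_i$ stay zero up to cycle $T+J+1$, whether $b$ or $b'$ is used in the recursion. Thus, with $F(\lambda)=(B\lambda+b')_+$,
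$$\nu=F^J(\lambda(T+1)),\qquad w(T+J+2)=B(\Pi(\nu,b')-\nu).\tag{4.1.4}$$

*Step 2: A pulse proportional to $p$.* In Steps 2–4 the input is the stream $\Delta/3$ belonging to this $w$. Split it into two copies of $\Delta/6$. From the first, a filter produces
$$\alpha\Big(\zeta+\zeta^2-\frac1{2\sqrt r}\Big)\sum_i\Delta_i,$$
where $\alpha>0$ depends only on $r$. Feed this to a valve.

Let $\ell(n)=\sum_i\lambda_i(n)$, so that $\ell(0)=0$ and $\ell(1)=p$. The first term of the input is $-\alpha p/(2\sqrt r)$. It passes the valve and leaves the multiplier zero. The sum of terms $2$ through $n$ is
$$\alpha\Big(\ell(n-1)+\ell(n-2)-\frac{\ell(n)-p}{2\sqrt r}\Big).\tag{4.1.5}$$
By (4.6.1), $\|\lambda(n)-b_+\|\le\|\lambda(n-1)\|+\|w(n)\|$. So (4.1.3) gives $|\ell(n)-p|\le\sqrt r\,\ell(n-1)+p/2$. For $n\ge2$, this inequality at $n-1$ yields $p/2\le\ell(n-1)+\sqrt r\,\ell(n-2)$. Substituting this into the inequality at $n$ shows that (4.1.5) is nonnegative.

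The valve therefore absorbs every term after the first. One more filter turns its output into four pulses $\kappa p\zeta$, where $\kappa\in(0,1)$ depends only on $r$.

*Step 3: The first two parts of $6w/\zeta$.* The partial sums of $\sum_j(\sin j\theta)/j$ have modulus less than $2$ (see [20]). Hence
$$\psi(\zeta)=\sum_{j=L}^{RL}\frac{\zeta^{RL-j}-\zeta^{RL+j}}j$$
has modulus at most $8$ on the unit circle. Send the first pulse through the filter $-\psi/9$ and a valve. The negative terms come first and pass, and the positive terms are absorbed. The constant filter $c/(1+\|c\|)$ then gives
$$-6\beta p\sum_{j=L}^{RL}\frac{\zeta^{RL+1-j}}j\,c=6\sum_{n=2}^Tw(n)\zeta^{n-1}.$$
The filter $(6\varepsilon/\kappa)\zeta^{T-1}\mathbf 1$ turns the second pulse into $6w(T+1)\zeta^T$.

*Step 4: The last part of $6w/\zeta$.* The positive constants $\alpha_1,\alpha_2,\alpha_3$ below are independent of $x,J,\varepsilon,L$.

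Split the third pulse into $2r+1$ pulses $\kappa p\zeta/(2r+1)$. From the remaining copy of $\Delta/6$ make two copies of $\alpha_1\Delta$. By (4.1.3), their sums of consecutive terms have norm at most $2\alpha_1Mp$. For $\alpha_1$ small, Lemma 4.4 therefore applies to each coordinate, and it gives $\sigma\alpha_1\lambda(T)\zeta^T$ and $\sigma\alpha_1\lambda(T+1)\zeta^{T+1}$. Delays have norm one and $\varepsilon<1$, so a filter combines these with the unused piece of the third pulse to give
$$\alpha_2\,(\lambda(T+1),b')\,\zeta^{T+1}.$$

We evaluate (4.1.4) within the single cycle $T+1$. A constant filter gives $\frac{\alpha_2}{2J}(\lambda(T+1),Jb')$. The map $(\lambda,v)\mapsto(B\lambda+v/J,\,v)$ has norm at most $1+1/J$, so after division by $1+2/J$ it is a filter. Follow it by reversed valves, which on a pulse take the positive part of the first block. After $J$ such layers we have
$$\frac{\alpha_2}{2J}\Big(1+\frac2J\Big)^{-J}(\nu,Jb'),$$
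and $(1+2/J)^{-J}\ge e^{-2}$. Apply the filter $(\lambda,v)\mapsto(\lambda,v/J)/2$, and then Lemma 4.6 with the fixed map $h(\lambda,b')=B(\Pi(\lambda,b')-\lambda)$. The result is
$$\theta_J\,w(T+J+2)\,\zeta^{T+1},\qquad\theta_J\ge\alpha_3/J,$$
with $\theta_J$ independent of $x$.

The attenuation is thus only linear in $J$, while the amplification available in $J$ cycles is exponential. Choose $J$ with $\alpha_3/J>6\Gamma^{-J}$, and reduce the factor $\theta_J$ to $6\Gamma^{-J}$ by a filter. By (4.1.2),
$$6\|w(T+J+2)\|\le12\sqrt r\,\varepsilon p=\frac{\kappa p}{320rJ}.$$
So Lemma 4.5, supplied with the fourth pulse, yields $6w(T+J+2)\zeta^{T+J+1}$.

*Step 5: Closing the loop.* A last filter, of norm $\sqrt3/2$, takes half the sum of the three outputs of Steps 3 and 4. This is $3w/\zeta$. Form the full list from that of Lemma 4.7, followed by the devices of Steps 2–5. Let the last filter write into the input register of Lemma 4.7, so that what is written in cycle $n$ is read in cycle $n+1$.

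In the actual run this register holds $0=3w(1)$ in the first cycle. Suppose it has supplied $3w(1),\dots,3w(n)$. Then the devices have received the first $n$ terms of $\Delta/3$. Their output in cycle $n$ depends only on those terms, so it is $3w(n+1)$. By induction, the actual run is the prescribed one.

Every half-space in the list contains $K\times\{0\}$. Every auxiliary coordinate belongs to a filter, whose half-spaces force it to vanish. Hence the intersection is $K\times\{0\}$.

By (4.1.1), $\Delta$ ends by cycle $T+J+2$. Filters prolong streams by a bounded amount, and valves do not prolong them. So after a number $T^*$ of cycles independent of $x$, all registers vanish and the $X$-component is $x-U^*P_\Lambda(\nu)=P_K(x)$. All further steps are idle, by (4.1.1) and Lemma 2.1(2). ∎

**Remark.** The proof uses the zero initialization of the registers. It does not show that $K\times\{0\}$ has a description which terminates from *every* point of $X\oplus\mathbb R^m$. We leave open which polyhedra with empty interior have terminating descriptions, and whether $t(K)$ is minimal beyond the case in Corollary 3.5.

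## 5 Applications

**Isotone Regression.** Let $K=\{y\in\mathbb R^N\mid y(1)\le\dots\le y(N)\}$. Consecutive unit normals have inner product $-1/2$, and the other pairs are orthogonal. The graph is a path on $N-1$ vertices, so $t(K)=N(N-1)/2$. The list of Theorem 3.4 is
$$y(i)\le\frac{y(i+1)+\dots+y(j)}{j-i},$$
taken for $j=2,\dots,N$ and, for each $j$, for $i=j-1,\dots,1$. One pass through these half-spaces gives the exact isotone regression of every data vector. It may be viewed as a nonadaptive form of pooling adjacent violators [1]. By Corollary 3.5, the usual $N-1$ inequalities are not terminating when $N\ge3$.

For a finite partial order, the facets of the isotone cone are the covering relations. Two normals have positive inner product exactly when the relations share their lower element or their upper element. By Lemma 2.3 and Theorem 3.4, a terminating description exists if and only if the order is a disjoint union of chains.

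**Convex Regression.** The unit normals of the cone of convex sequences in $\mathbb R^N$ are the shifts of $(-1,2,-1)/\sqrt6$. They are linearly independent, so any two facets meet in a ridge. For $N\ge5$ we have $\langle f_1,f_3\rangle=1/6$. By Lemma 3.1, every description in $\mathbb R^N$ has an open set of starting points with
$$\|x_n-P_K(x)\|\ge\rho(x)\,6^{-n}>0\qquad(n\ge0).$$
Nevertheless, Theorem 4.1 gives a lifted description which computes every convex regression exactly in a bounded number of cycles. By Lemma 3.2, that number is at least two.

**Quadratic Programming.** Consider the minimization of $\frac12\langle Qx,x\rangle+\langle a,x\rangle$, with $Q$ symmetric positive definite, over a polyhedron with nonempty interior given irredundantly by $\langle x,g_i\rangle\le d_i$. This is the projection of $-Q^{-1}a$ in the inner product $\langle Q\,\cdot,\cdot\rangle$, for which the normals are $Q^{-1}g_i$. Thus a single description in the original variables makes the algorithm terminate for all $a$ if and only if
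$$\langle Q^{-1}g_i,g_j\rangle\le0\qquad(i\ne j).$$
With auxiliary variables initialized at zero, no such condition is needed.
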